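# Global Convergence of the Stochastic Proximal Distance Algorithm under a Rank Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic proximal distance algorithm performs well under non-convex constraints, but its convergence theory covers only convex ones. We prove that it solves Gaussian low-rank matrix regression from every initialization, while using one observation per iteration and truncating the rank after every step. The required sample size is a constant multiple of the number of degrees of freedom. The finite error bound is free of the condition number of the signal and allows the rank to be over-specified. Without noise, convergence is linear, and for fixed rank the iteration count is the best this algorithm can achieve, up to logarithms. With noise, every sublinear polynomial penalty schedule attains the minimax error. If the signal is above the noise level, the iterates converge to the global minimizer at the rate known for convex constraints. The main bounds also hold for projected stochastic gradient descent.

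## 1 Introduction

Many estimation problems impose structure through a set that is easy to project onto but is not convex. A central example is low-rank matrix regression,

$$
\min_\Theta\ F(\Theta)=\frac1{2n}\sum_{i=1}^n\big(y_i-\langle X_i,\Theta\rangle\big)^2\quad\text{s.t.}\quad\Theta\in\mathcal C=\{\Theta\in\mathbb R^{p\times q}:\operatorname{rank}\Theta\le r\},\tag{1}
$$

where $p\ge q\ge r$. The stochastic proximal distance (SPD) algorithm of Jiang and Xu (2022) alternates a proximal step on a subsample with a projection onto the constraint. Its authors prove convergence for convex constraints, but their most striking experiments are non-convex. In one, a $64\times64$ matrix of rank 5 is recovered using batches of 50 observations, far fewer than its 615 degrees of freedom. They leave finite error bounds for such problems open.

The usual analysis of hard thresholding cannot explain this behavior. It lets the projection inflate the error by a constant factor, and compensates with a step that contracts the error by a larger factor. A single observation gives no such contraction. Small steps also expose the iterates to saddle points, and to the singular points of $\mathcal C$, where the projection has unbounded curvature and turns sampling noise into bias.

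We resolve the question for (1) with batch size one. Given $n\ge Cpr$ Gaussian measurements, reused throughout the run, SPD converges globally. It needs no warm start, injected noise, variance reduction or enlarged rank. To our knowledge, this is the first guarantee from arbitrary initialization for a method that projects onto $\mathcal C$ after each single observation.

Section 2 reviews related methods. Section 3 describes the iteration and the mechanism behind its convergence. Section 4 states the results, and Section 5 discusses their limitations. All proofs are in the Appendix.

## 2 Background and Motivation

**Projection Methods.** Proximal distance algorithms replace a constraint by the penalty $\frac\rho2\operatorname{dist}(\Theta,\mathcal C)^2$ and let $\rho$ increase (Keys et al., 2019). They are close to singular value projection, which takes full gradient steps and converges globally under restricted isometry (Jain et al., 2010). That property holds with $O(pr)$ Gaussian measurements. The minimax squared error at noise level $\varsigma$ has order $\varsigma^2pr/n$ (Candès and Plan, 2011).

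**Stochastic Low-Rank Methods.** Global guarantees for stochastic thresholding process many observations between projections. Nguyen et al. (2017) require a restricted isometry upper bound on each block of data. Jeong and Needell (2023) threshold sparse vectors after a period of Kaczmarz steps. Yang and Sun (2026) use the gradient of the cumulative loss and an enlarged rank.

The single-observation analyses of Jin et al. (2016), Zhang et al. (2022) and Li et al. (2023) require a warm start. De Sa et al. (2015) obtain global convergence for a different scheme, related to stochastic power iteration, using a random start and an eigengap.

## 3 The Algorithm under a Rank Constraint

We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The norm $\|B\|_{(r)}$ is the Euclidean norm of the $r$ largest singular values of $B$. Let $\mathbb E_n$ denote the average over the data, and put

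$$
z(\Theta)=y-\langle X,\Theta\rangle,\qquad \nu(\Theta)^2=\mathbb E_nz(\Theta)^2=2F(\Theta),\qquad M(\Theta)=\mathbb E_n[z(\Theta)X]=-\nabla F(\Theta).
$$

At iteration $k$, SPD draws $(X,y)$ uniformly from the data, independently of the past. It applies the proximal map of that observation's loss with penalty $\rho_k\ge0$. Starting from $\Theta_0\in\mathcal C$, the projected iterates obey

$$
\Theta_k=P_{\mathcal C}(\Theta_{k-1}+H_k),\qquad H_k=\frac{z(\Theta_{k-1})}{\rho_k+\|X\|^2}\,X.\tag{2}
$$

Here $P_{\mathcal C}$ is the truncated singular value decomposition (SVD), with any measurable rule for ties. Since $\|X\|^2\approx pq$, the effective learning rate and the elapsed time are

$$
\eta_k=\frac1{\rho_k+pq},\qquad t_k=\sum_{j\le k}\eta_j.
$$

Projected stochastic gradient descent (SGD) instead uses $H_k=\eta_kz(\Theta_{k-1})X$, with freely chosen $\eta_k$.

**Intuition and Convergence.** Far from the solution, either the gradient has a large component tangent to $\mathcal C$, or there is negative curvature inversely proportional to $\sigma_r(\Theta)$. The set $\mathcal C$ is nearly flat only within a distance proportional to $\sigma_r(\Theta)$. These two scales cancel, so the speed of escape from a saddle does not depend on $\sigma_r(\Theta)$. This is why no condition number appears.

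That argument fails when $\sigma_r(\Theta)$ is comparable to the sampling fluctuations. In this regime, sampling noise pushes the small singular values upward. We construct a potential for which this push dominates both the projection bias and the gradient.

**Contrast to Prior Work.** The convex analysis of Jiang and Xu rests on non-expansiveness of the projection, which fails here. Strict saddle analyses assume a smooth problem, and rely on injected noise (Jin et al., 2021), dispersive noise (Fang et al., 2019), or variance along unstable directions (Daneshmand et al., 2018). Our constraint is singular, and our noise takes only $n$ values, where $n$ may be much smaller than $pq$.

## 4 Theoretical Analysis

Throughout, $C$ and $c$ are positive universal constants that may change between lines. The proofs fix a small universal constant $w$ and a large universal constant $C_0$. Write $\tilde X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$.

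Our first assumption is a deterministic condition on the data.

**Assumption 1.** We have $r\le p/C_0$, and the following hold.

(a) For all $i$ and all $\Theta\in\mathcal C$,
$$\|X_i\|_{\rm op}\le3\sqrt p,\qquad \big|\|X_i\|-\sqrt{pq}\big|\le\sqrt p,\qquad |z_i(\Theta)|\le5\sqrt{pr}\,\nu(\Theta).$$

(b) Let $H\ne0$ have rank at most $2r$, and let $\Theta\in\mathcal C$ have $\nu(\Theta)>0$. The empirical laws of $\langle X,H\rangle/\|H\|$ and $z(\Theta)/\nu(\Theta)$ are each within 2-Wasserstein distance $w$ of $N(0,1)$.

(c) Let $\mathsf G$ be a standard Gaussian $p\times q$ matrix. For all $c_i\in[-1,1]$ and $\|B\|_{\rm op}\le1$,
$$\Big\|\frac1n\sum_ic_i\big(\tilde X_iB\tilde X_i-\mathbb E[\tilde{\mathsf G}B\tilde{\mathsf G}]\big)\Big\|_{\rm op}\le wp.$$

Gaussian data satisfy this assumption at the optimal sample size.

**Proposition 1.** *Let $y_i=\langle X_i,\Theta^\circ\rangle+\varsigma\varepsilon_i$, where the $\varepsilon_i$ and the entries of the $X_i$ are independent $N(0,1)$. Suppose $r\le p/C_0$ and $Cpr\le n\le e^{p/8}$. With probability at least $1-Ce^{-cp}$, Assumption 1 holds simultaneously for all $\Theta^\circ\in\mathcal C$ and $\varsigma\ge0$. On the same event, every global minimizer $\hat\Theta$ of (1) satisfies*
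$$
\|\hat\Theta-\Theta^\circ\|+\|M(\Theta^\circ)\|_{(r)}+\|M(\hat\Theta)\|_{(r)}\le C\varsigma\sqrt{pr/n},\qquad\nu(\hat\Theta)\le\nu(\Theta^\circ)\le2\varsigma.
$$

From now on the data are fixed, and expectations refer to the sampled indices. The next proposition gives stability and a limit on the speed of SPD.

**Proposition 2.** *For every schedule, $\|\Theta_k\|^2\le\|\Theta_{k-1}\|^2+y^2/(\rho_k+\|X\|^2)$. On the event of Proposition 1, if $\varsigma=0$, $q\ge4$ and $\Theta_0=0$, then $\mathbb E\|\Theta_k-\Theta^\circ\|^2\ge\|\Theta^\circ\|^2/4$ whenever $t_k\le1/20$. In particular, this holds for $k\le pq/20$.*

Our second assumption concerns the schedule up to a horizon $K$.

**Assumption 2.** For some $\Lambda\ge\max\{C_0,\log(1/\eta_K)\}$, with $\kappa=r^{-4}\Lambda^{-31}$,
$$
\eta_1pr\le\kappa^2,\qquad0\le\eta_{k+1}^{-1}-\eta_k^{-1}\le\kappa\quad(k<K).
$$

For a reference point $\Theta_*\in\mathcal C$, write $\Gamma=\|\nabla F(\Theta_*)\|_{(r)}$ and $\nu_*=\nu(\Theta_*)$.

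**Theorem 1.** *Under Assumptions 1 and 2, for all $\Theta_0,\Theta_*\in\mathcal C$,*
$$
\Big(\mathbb E\|\Theta_K-\Theta_*\|^{2\Lambda}\Big)^{1/\Lambda}\le Ce^{-\kappa t_K}\|\Theta_0-\Theta_*\|^2+CK^{1/\Lambda}\Big(\Gamma^2+\frac{pr\,\nu_*^2\,\eta_K}{\kappa^2}\Big).\tag{3}
$$

The left side dominates the mean squared error and also gives tail bounds. The factor $K^{1/\Lambda}$ is at most $e$ when $\Lambda\ge\log K$. The initialization may depend on the data, and may be an exact saddle point. No singular value of $\Theta_*$ appears, so its rank may be smaller than $r$.

In the Gaussian model, taking $\Theta_*=\Theta^\circ$ makes $\Gamma^2$ at most a constant times the minimax error. Without noise, the entire second term vanishes. Choose $\Lambda=C\log p$ and the constant penalty with $\rho+pq=\max\{pq,pr/\kappa^2\}$. The squared error then falls by a factor $\varepsilon$ within
$$
O\big(p(q+r^9)\,r^4\operatorname{polylog}(p)\log(1/\varepsilon)\big)
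$$
iterations. For fixed rank this matches Proposition 2 up to logarithms. If $q\ge r/\kappa^2$, the choice is $\rho=0$, which is randomized Kaczmarz with truncation after every step.

When the signal is above the noise level, the algorithm solves (1) exactly.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\Theta_*$ be a global minimizer of (1) with $\sigma_r(\Theta_*)>1000\,\Gamma$. Then $F(\Theta)-F(\Theta_*)\asymp\|\Theta-\Theta_*\|^2$ on $\mathcal C$, and (3) holds without the term $\Gamma^2$.*

By Proposition 1, the signal condition holds if $\sigma_r(\Theta^\circ)>C\varsigma\sqrt{pr/n}$. Theorems 1 and 2 also hold for projected SGD, with the same proofs. Its learning rate is not capped by $1/(pq)$, so without noise it needs $O(pr^{13}\operatorname{polylog}(p)\log(1/\varepsilon))$ iterations.

Finally, increasing the penalty removes the need to check Assumption 2.

**Theorem 3.** *Let Assumption 1 hold. Run SPD from any $\Theta_0\in\mathcal C$ with $\rho_k=\rho_1k^\gamma$, for any $\rho_1>0$ and $\gamma\in(0,1)$.*

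*(a) For every $\Theta_*\in\mathcal C$, $\ \limsup_k\mathbb E\|\Theta_k-\Theta_*\|^2\le C\Gamma^2$.*

*(b) If $\Theta_*$ is as in Theorem 2, then $\Theta_k\to\Theta_*$ almost surely, and*
$$
\limsup_k\ k^\gamma\,\mathbb E\big[\|\Theta_k-\Theta_*\|^2+F(\Theta_k)-F(\Theta_*)\big]\le Cpr\,\nu_*^2/\rho_1.
$$

Part (b) recovers the parameter rate $k^{-\gamma}$ of the convex theory. Its constant scales with the degrees of freedom $pr$ rather than the ambient dimension $pq$. Table 1 collects the consequences.

*Table 1: Guarantees for Gaussian data with $n\ge Cpr$, from any initialization.*

| Setting | Penalty | Target | Mean squared error |
|---|---|---|---|
| No noise, any $\Theta^\circ\in\mathcal C$ | constant, as above | $\Theta^\circ$ | linear convergence |
| Noise, any $\Theta^\circ\in\mathcal C$ | $\rho_1k^\gamma$ | $\Theta^\circ$ | eventually $O(\varsigma^2pr/n)$ |
| Noise, $\sigma_r(\Theta^\circ)>C\varsigma\sqrt{pr/n}$ | $\rho_1k^\gamma$ | $\hat\Theta$ | eventually $O(\varsigma^2pr/\rho_k)$ |

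**Novelty of Theoretical Devices.** Two ingredients do most of the work. The first is the potential in Lemma 3, which adds a smoothed nuclear norm to a linear functional built from the polar factor of the gradient. It draws on two known facts: noise repels singular values from zero, as in Wishart processes (Bru, 1991), and fixed-rank matrices have zero mean curvature (Bordemann et al., 2021). The supporting expansion of the truncated SVD is known at nonsingular points (Vu et al., 2021). We need a version that is uniform at singular ones.

The second is the escape estimate in Lemma 4. Coupling two trajectories follows Jin et al. (2021) and Fang et al. (2019). Here their initial difference cannot be aligned with the unstable direction. We overcome this with logarithmic convexity, a device from evolution equations (Agmon and Nirenberg, 1967).

## 5 Discussion

The results explain how SPD can recover a low-rank matrix from batches much too small to identify it. They also clarify the role of the penalty in this problem. The constraint can be handled at a fixed penalty, and increasing the penalty serves to remove sampling variance.

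The analysis has limits. The powers of $r$ and $\Lambda$ in $\kappa$ are large and unlikely to be sharp, so the bounds should not be used to choose parameters in practice. We treat squared loss, batch size one and designs satisfying Assumption 1. The schedule $\rho_k=\rho_1k$ is covered only over horizons where Assumption 2 holds. Logistic loss, larger batches and other non-convex constraints are not addressed.

# Appendix

## A Proofs of Theoretical Results

We choose a large constant $L$ in Lemma 3, then $w\le1/300$, and finally $C_0$. The constants $C,c$ in the lemmas do not depend on $C_0$. Thus $C/\Lambda$ and $C/p$ can be taken as small as needed.

Assumption 1(b) gives restricted isometry. Together with Cauchy–Schwarz, it yields

$$
\big|\mathbb E_n\langle X,H\rangle^2-\|H\|^2\big|\le0.01\|H\|^2\quad(\operatorname{rank}H\le2r),\qquad\|\mathbb E_n[aX]\|_{(r)}\le1.01(\mathbb E_na^2)^{1/2}\tag{4}
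$$

for any scalars $a_i$. In particular, $\nu$ and $M$ are $1.03$-Lipschitz on $\mathcal C$, with $M$ measured in $\|\cdot\|_{(r)}$. If $H$ has rank $O(r)$, splitting it into pieces of rank $r$ gives $\mathbb E_n\langle X,H\rangle^2\le C\|H\|^2$ and $|\langle B,H\rangle|\le C\|B\|_{(r)}\|H\|$.

### A.1 Proof of Proposition 1

Gaussian concentration and a union bound give the two norm bounds in (a), as well as $\max_i|\varepsilon_i|\le\sqrt p$.

For (b), let $\mathcal Z$ be the set of unit vectors $(H,t)$ with $\operatorname{rank}H\le2r$ and $t\in\mathbb R$. Fix one, and consider the Wasserstein distance between $N(0,1)$ and the empirical law of $\langle X_i,H\rangle+t\varepsilon_i$. This distance is an $n^{-1/2}$-Lipschitz function of $n$ independent standard Gaussians, and its mean tends to zero. It therefore exceeds $w/8$ with probability at most $e^{-cn}$.

Unit matrices of rank at most $m$ have an $\epsilon$-net of size $(9/\epsilon)^{(p+q+1)m}$ (Candès and Plan, 2011, Lemma 3.1). Hence $\mathcal Z$ has a $(w/32)$-net of size $e^{Cpr}$, and the bound $w/8$ holds throughout this net with probability $1-e^{-cn}$.

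A difference of two elements of $\mathcal Z$ splits into two orthogonal multiples of elements of $\mathcal Z$. The largest empirical $L^2$ norm $S$ over $\mathcal Z$ thus satisfies $S\le1+w/8+\sqrt2wS/32$, so $S\le2$. The Wasserstein distance is then at most $w/4$ on all of $\mathcal Z$. Residuals correspond to multiples of $(\Theta^\circ-\Theta,\varsigma)$, and normalizing them by $\nu(\Theta)$ costs at most another $w/4$. This proves (b). The last part of (a) follows from
$$|z_i(\Theta)|\le3\sqrt{2pr}\,\|\Theta^\circ-\Theta\|+\varsigma\sqrt p.$$

For (c), fix $(c_i)$, $B$ and unit vectors $x,x'$. The sum $\sum_ic_ix^T\tilde X_iB\tilde X_ix'$ is a Gaussian quadratic form whose matrix has operator norm $O(1)$ and rank $O(pn)$. By the Hanson–Wright inequality, it deviates from its mean by more than $wpn/2$ with probability at most $2e^{-cpn}$. The centered sum is linear in each of its four arguments. Their unit balls have $1/8$-nets of total size $e^{C(n+p^2)}$, so a union bound proves (c).

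Conditioning on the $\varepsilon_i$ gives $\|M(\Theta^\circ)\|_{\rm op}\le C\varsigma\sqrt{p/n}$ with the required probability, and $S\le2$ gives $\nu(\Theta^\circ)\le2\varsigma$. By (4), a minimizer $\hat\Theta$ exists, and $F(\hat\Theta)\le F(\Theta^\circ)$ implies $\|\hat\Theta-\Theta^\circ\|\le3\|M(\Theta^\circ)\|_{(r)}$. The bound on $M(\hat\Theta)$ follows from the Lipschitz property. ∎

### A.2 Proof of Proposition 2

Put $s=\langle X,\Theta_{k-1}\rangle$. Then
$$
\|\Theta_{k-1}+H_k\|^2-\|\Theta_{k-1}\|^2\le\frac{2(y-s)s+(y-s)^2}{\rho_k+\|X\|^2}\le\frac{y^2}{\rho_k+\|X\|^2},
$$
and truncation does not increase the norm. If $q\ge4$, then $\|X\|^2\ge pq/4$. In the stated case, (4) gives $\mathbb E\|\Theta_k\|^2\le5t_k\|\Theta^\circ\|^2$. Minkowski's inequality finishes the proof. ∎

### A.3 Proof of Theorem 1

Extend the schedule by $\eta_k=\eta_K$ for $k>K$. Assumption 2 gives

$$
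e^{-\kappa\eta_k}\eta_k\le\eta_{k+1}\le\eta_k.\tag{5}
$$

By Assumption 1(a), $H_k=\eta_k\omega_k(X)z(\Theta_{k-1})X$ with $|\omega_k-1|\le C\sqrt{\eta_kp}$. We use only this representation, which includes projected SGD. A step $H$ from $\Theta$ to $\Theta'$, with learning rate $\eta$ and $\nu=\nu(\Theta)$, therefore satisfies

$$
\begin{gathered}
\|H\|_{\rm op}\le C\eta\nu p\sqrt r,\qquad\mathbb E_n\|H\|_{\rm op}^2\le C\eta^2\nu^2p,\\
\|\mathbb E_nH-\eta M(\Theta)\|_{(r)}\le C\eta\nu\sqrt{\eta p},\qquad\|\Theta'-\Theta\|\le C\sqrt r\|H\|_{\rm op}.
\end{gathered}\tag{6}
$$

For $\Theta\in\mathcal C$, fix an SVD $U\Sigma V^T$ with $r$ columns $u_j,v_j$ and singular values $\sigma_j\ge0$. Define
$$
P=UU^T,\quad Q=VV^T,\quad\bar P=I-P,\quad\bar Q=I-Q,\quad P_TH=H-\bar PH\bar Q.
$$
The tangent and normal parts of $M(\Theta)$ are $g(\Theta)=P_TM(\Theta)$ and $N(\Theta)=\bar PM(\Theta)\bar Q$.

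We begin with two lemmas on the projection. For $h>0$, put $s_m=\sum_{j\le r}(\sigma_j+h)^{-m}$ and $W=V(\Sigma+hI)^{-1}U^T$. Define
$$
\begin{aligned}
\operatorname{Rem}(H)&=P_{\mathcal C}(\Theta+H)-\Theta-P_TH,\\
\mathcal Q_h(H)&=\bar PHWH\bar Q+W^TH^T\bar PH\bar Q+\bar PH\bar QH^TW^T.
\end{aligned}
$$

**Lemma 1.** *If $\|H\|_{\rm op}\le h$, then $\|\operatorname{Rem}(H)-\mathcal Q_h(H)\|_*\le Ch^3s_2$. For every $H$, $\ \|\operatorname{Rem}(H)\|_*\le C\max\{h,\|H\|_{\rm op}\}^2s_1$.*

*Proof.* Suppose $\|H\|_{\rm op}\le h$. Let $P',Q'$ be the rank-$r$ singular projectors defining $\Theta'=P_{\mathcal C}(\Theta+H)$, and let $E=\Theta+H-\Theta'$. Then $P'E=0$, $EQ'=0$ and $\|E\|_{\rm op}\le h$. Set $\theta^2=h^2s_2$, $\Delta_P=P'-P$ and $\Delta_Q=Q'-Q$.

The identity $(I-P')\Theta=E-(I-P')H$ gives
$$\|(I-P')u_j\|\le\min\{1,2h/\sigma_j\}\le3h/(\sigma_j+h).$$
Hence $\|\Delta_P\|\le C\theta$, and likewise $\|\Delta_Q\|\le C\theta$. Also, $\bar P\Delta_P\bar P=\bar P\Delta_P^2\bar P$ has nuclear norm at most $C\theta^2$. We have exactly
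$$
\operatorname{Rem}=\bar PH\bar Q-E=\bar P\Delta_PH\bar Q+P\Delta_PE+\bar PE\Delta_QQ,
$$
so $\|\operatorname{Rem}\|\le Ch\theta$. Substitute $E=\bar PH\bar Q-\operatorname{Rem}$ on the right and use $\|AB\|_*\le\|A\|\|B\|$. With $A=\bar P\Delta_PP$ and $B=\bar Q\Delta_QQ$, we obtain
$$
\|\operatorname{Rem}-AH\bar Q-A^TH\bar Q-\bar PHB\|_*\le Ch\theta^2.
$$
Next, $A\Theta=\bar PHQ-\bar PEQ-\bar P\Delta_PHQ$, so $\|A(\Theta+hUV^T)-\bar PHQ\|\le Ch\theta$. Multiply on the right by $W$, whose Frobenius norm is $\theta/h$. This gives $\|A-\bar PHW\|_*\le C\theta^2$. Symmetrically, $\|B-\bar QH^TW^T\|_*\le C\theta^2$, and the first claim follows.

For the second, use $\|\mathcal Q_h(H)\|_*\le3h^2s_1$ and $hs_2\le s_1$. If $\|H\|_{\rm op}>h$, replace $h$ by $\|H\|_{\rm op}$, which only decreases $s_1$. ∎

Fix a smooth, odd, nondecreasing function $\phi$ with $\phi=0$ on $[0,1]$ and $\phi(x)=x$ for $x\ge2$. Let $\Pi_\tau$ apply $x\mapsto\tau\phi(x/\tau)$ to the singular values of a matrix.

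**Lemma 2.** *The map $\Pi_\tau$ is the gradient of a smooth convex function. If $\sigma_{r+1}(Y)<\tau$ and $1\le j\le4$, then $D^j\Pi_\tau(Y)[B_1,\dots,B_j]$ has rank at most $2^jr$ and Frobenius norm at most*
$$
C\tau^{1-j}\|B_1\|_{(r)}\prod_{l>1}\|B_l\|_{\rm op}.
$$

*Proof.* The matrix $\Pi_\tau(Y)$ is the upper right block of $\tau\phi(\tilde Y/\tau)$. It is the gradient of $\frac12\operatorname{tr}\varphi(\tilde Y)$, where $\varphi'(x)=\tau\phi(x/\tau)$. This trace function is convex because $\varphi$ is.

The function $\phi(x)-x$ is smooth and compactly supported, so its Fourier transform decays rapidly. By Duhamel's formula, the $j$th derivative of $e^{it\tilde Y/\tau}$ has $(r)$-norm at most $|t/\tau|^j\|\tilde B_1\|_{(r)}\prod_{l>1}\|B_l\|_{\rm op}$. Integrating over $t$ proves the bound in the $(r)$-norm.

Near $Y$, the values of $\Pi_\tau$ have rank at most $r$. Its $j$th derivative is a limit of finite differences with $2^j$ terms. This gives the rank bound, and hence the Frobenius bound. ∎

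The next lemma keeps the iterates away from singular points.

**Lemma 3.** *Fix $\alpha>0$ and a matrix $M_0$, and let $h=12L\alpha\sqrt p$. There is a $C\sqrt r$-Lipschitz function $G$ on $\mathcal C$ with the following property. Let $H=aX$, where the empirical law of $a/\alpha$ is within 2-Wasserstein distance $2w$ of $N(0,1)$. Then, for all $\Theta\in\mathcal C$ and $t>0$,*
$$
\mathbb E_nG(P_{\mathcal C}(\Theta+H))-G(\Theta)\ge\tfrac1{10}\alpha^2p\,s_1-C\sqrt r\,\|\mathbb E_nH-tM_0\|_{(r)}.
$$

*Proof.* In this proof, all dependence on $L$ and $w$ is displayed. Take an SVD $M_0=\sum_l\mu_l\hat u_l\hat v_l^T$, and let $O=\sum_l\hat u_l\hat v_l^T$. Let $m$ be the measure on $[h,\infty)$ with density $1/\pi$ and an additional atom of mass $L^3h$ at $h$. Define
$$
\psi(x)=\int\log(1+x^2/s^2)\,m(ds),\qquad\chi(x)=\int\frac{m(ds)}{x^2+s^2},\qquad G(\Theta)=\sum_{j\le r}\psi(\sigma_j)+\langle O,\Theta\rangle.
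$$
Direct integration gives, for $x\ge0$,
$$
0\le\psi'(x)\le1+\frac{4L^3h}{x+h},\qquad\frac1{\pi(x+h)}+\frac{L^3h}{(x+h)^2}\le\chi(x)\le\frac{CL^3}{x+h}.
$$
The first bound and Mirsky's inequality give the Lipschitz claim. We split the increment of $G$ into the linear term
$$
\mathcal L(H)=\sum_j\psi'(\sigma_j)u_j^THv_j+\langle O,P_TH\rangle
$$
and a remainder.

*A determinant inequality.* The new singular values $\sigma_j'$ dominate those of $B=U\Sigma+HV$. For $s\ge4\|H\|_{\rm op}$, put $A=\Sigma^2+s^2I$. Then
$$
A^{-1/2}(B^TB+s^2I)A^{-1/2}=I+E_1+E_1^T+E_2,
$$
where $E_1=A^{-1/2}\Sigma U^THVA^{-1/2}$ and $E_2=A^{-1/2}V^TH^THVA^{-1/2}$. We have $\|E_1\|_{\rm op}\le1/4$ and $0\preceq E_2\preceq I/16$. Therefore $\|E_1+E_1^T+E_2\|^2\le8\|E_1\|^2+\frac18\operatorname{tr}E_2$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,

$$
\sum_j\log\frac{\sigma_j'^2+s^2}{\sigma_j^2+s^2}\ge\sum_j\frac{2\sigma_ju_j^THv_j+\frac78\|Hv_j\|^2-8\|U^THv_j\|^2}{\sigma_j^2+s^2}.\tag{7}
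$$

*Heavy observations.* Call an observation heavy if $|a|>L\alpha$, and light otherwise. Since $|x|\mathbf 1\{|x|>L\}\le2(|x|-L/2)_+$, the Wasserstein bound gives
$$
\mathbb E_n[a^2\mathbf 1_{\rm heavy}]\le C(w^2+e^{-L^2/10})\alpha^2.
$$
For a heavy observation, let $h'=\max\{h,4\|H\|_{\rm op}\}\le12|a|\sqrt p$. Integrate (7) over $s\ge h'$. The part of $\psi$ coming from $s<h'$ has derivative at most $CL^3h'/(x+h')$, and $|\sigma_j'-\sigma_j|\le h'/4$. Both its increment and its linear term are thus at most $CL^3h'^2s_1$ in absolute value. Lemma 1 bounds $\langle O,\operatorname{Rem}\rangle$ by $Ch'^2s_1$. Heavy observations therefore contribute at least
$$-CL^3(w^2+e^{-L^2/10})\alpha^2p\,s_1$$
to the mean remainder.

*Light observations.* Here $\|H\|_{\rm op}\le h/4$. By (7) and Lemma 1, the remainder is at least
$$
a^2\sum_j\chi(\sigma_j)\Big(\tfrac78\|Xv_j\|^2-8\|U^TXv_j\|^2\Big)+a^2\langle O,\mathcal Q_h(X)\rangle-Ch^3s_2.
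$$
Moreover, $\langle O,\mathcal Q_h(X)\rangle$ equals
$$
\sum_j\frac{u_j^TX(\bar QO^T\bar P)Xv_j+v_j^TX^T\bar PX(\bar QO^Tu_j)+(\bar POv_j)^TX\bar QX^Tu_j}{\sigma_j+h}.
$$
For standard Gaussian $X$, each of the three numerator terms has mean zero, because $\bar Pu_j=0$ and $\bar Qv_j=0$. The bracket multiplying $\chi$ has Gaussian mean $\frac78p-8r$.

All these forms are covered by Assumption 1(c), with $c_i=a_i^2\mathbf 1_{\rm light}/(L\alpha)^2$. For large $L$ and small $w$, we have $\mathbb E_n[a^2\mathbf 1_{\rm light}]\ge0.9\alpha^2$, and the weighted mean of the bracket is at least $\alpha^2p/2$. The total mean remainder is therefore at least
$$
\alpha^2p\Big[\frac{s_1}{2\pi}+\Big(\frac{L^3}2-CL^2\Big)hs_2-CL^3(w+e^{-L^2/10})s_1\Big]\ge\frac18\alpha^2p\,s_1,
$$
on choosing $L$ large and then $w$ small.

*The linear term.* We have
$$
\langle O,PM_0+M_0Q\rangle=\sum_l\mu_l\big(\|U^T\hat u_l\|^2+\|V^T\hat v_l\|^2\big)\ge2\|U^TM_0V\|_*,
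$$
while $\langle O,PM_0Q\rangle\le\|U^TM_0V\|_*$. Hence
$$\langle O,P_TM_0\rangle\ge\|U^TM_0V\|_*\ge\sum_j|u_j^TM_0v_j|.$$
The bound on $\psi'$ now yields
$$
\mathcal L(\mathbb E_nH)\ge-C\sqrt r\|\mathbb E_nH-tM_0\|_{(r)}-4L^3hs_1\|\mathbb E_nH\|_{\rm op}.
$$
By (4), $\|\mathbb E_nH\|_{\rm op}\le2\alpha$. The last term is thus at most $96L^4\alpha^2\sqrt p\,s_1\le\alpha^2ps_1/40$, since $p\ge C_0$. ∎

We turn to saddle points, first in an abstract setting. From now on, $\epsilon=\Lambda^{-4}$.

**Lemma 4.** *Let $S_0,S_1,\dots$ be independent random $C^2$ maps from the ball $\mathcal B=\{\|x\|\le\epsilon\}$ of a Euclidean space into that space. Let $A$ be symmetric, with $\|A\|_{\rm op}\le C$, largest eigenvalue $1$ and corresponding unit eigenvector $v$. Let $0<\beta\le\epsilon$ and $e^{-2\Lambda}\le b\le1$. Suppose that, for all $k$, all $x\in\mathcal B$ and all unit $f$:*

*(i) $\|\mathbb E\,DS_k(x)f-\beta Af\|\le C\epsilon\beta$, $\ \mathbb E\|DS_k(x)f\|^2\le C\epsilon\beta$ and $\|DS_k(x)\|_{\rm op}\le1/4$.*

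*(ii) $\|\mathbb E\,D^2S_k(x)[f,f]\|\le C\beta$ and $\mathbb E\|D^2S_k(x)[f,f]\|^2\le C\beta$.*

*(iii) A random vector $\xi$, drawn together with $S_0$, satisfies $\mathbb E\|S_0(0)-\xi\|+\mathbb E\|S_0(0)\|^2\le C\epsilon b$. For every vector $\ell$ and real $t$,*
$$\mathbb P\big(|\langle\ell,\xi\rangle-t|\ge b|\langle\ell,v\rangle|\big)\ge1/50.$$

*Define $x_0=S_0(0)$ and $x_k=x_{k-1}+S_k(x_{k-1})$. With probability at least $1/150$, this sequence leaves $\mathcal B$ by time $J=\lceil12\Lambda/\beta\rceil$.*

*Proof.* Construct $x_k'$ from an independent copy $(S_0',\xi')$ of $(S_0,\xi)$ and the same later maps. Let $d_k=x_k'-x_k$, stopped when either sequence leaves $\mathcal B$. Let $\mathcal S$ be the event that both remain inside through time $J$.

Put $b_1=b\sqrt\epsilon$, so that $(1+\beta)^{J/2}\ge1/b_1$. By (iii), with probability $1-O(\Lambda^{-2})$,
$$
\|d_0\|^2\le b_1,\qquad\|d_0-(\xi'-\xi)\|\le b_1.\tag{8}
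$$

*Step 1: trapped trajectories separate slowly.* If $d_0=0$, the conclusion (9) below is trivial. Otherwise put $f_k=d_k/\|d_k\|$, $\varrho_k=\langle f_k,Af_k\rangle$ and $\iota_k=(d_{k+1}-d_k)/\|d_k\|$. By (i), $\|\iota_k\|\le1/4$. Its conditional mean is $\beta Af_k+O(\epsilon\beta)$, and its conditional second moment is $O(\epsilon\beta)$. Taylor expansion gives
$$
\varrho_{k+1}-\varrho_k=2\beta\|Af_k-\varrho_kf_k\|^2+\mathrm{err}_k,\qquad\log\frac{\|d_{k+1}\|}{\|d_k\|}=\beta\varrho_k+\mathrm{err}_k'.
$$
Both errors have conditional mean and second moment $O(\epsilon\beta)$. By Doob's inequality, their largest absolute partial sums over $J$ steps have expectation $O(\sqrt{\epsilon\Lambda})=O(\Lambda^{-3/2})$. With probability $1-O(\Lambda^{-1/2})$, all these sums are at most $1/\Lambda$.

In that case, $\varrho_k$ is within $1/\Lambda$ of a nondecreasing sequence. Hence $\log\|d_k\|$ is within $O(1)$ of a convex sequence. On $\mathcal S$ we have $\|d_J\|\le1$, so (8) gives
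$$
\|d_k\|^2\le Cb_1^{1-k/J}\le Cb_1(1+\beta)^{k/2}\qquad(k\le J).\tag{9}
$$

*Step 2: linearization is accurate.* Let $\Phi_0=I$ and
$$\Phi_k=\frac{I+DS_k(x_{k-1})}{1+\beta}\,\Phi_{k-1},$$
frozen once $(x_k)$ leaves $\mathcal B$. Put $u_k=d_k-(1+\beta)^k\Phi_k(\xi'-\xi)$. Before stopping,
$$u_{k+1}=(I+DS_{k+1}(x_k))u_k+q_k.$$
By (ii), $q_k$ has conditional mean $O(\beta\|d_k\|^2)$ and second moment $O(\beta\|d_k\|^4)$. Using (i) and Young's inequality,
$$
\mathbb E_k\|u_{k+1}\|^2\le(1+\beta)^2(1+C\beta/\Lambda)\|u_k\|^2+C\Lambda\beta\|d_k\|^4.
$$
Condition on (8), and stop also when (9) first fails. The stopped value of $(1+\beta)^{-2k}\|u_k\|^2$ then has expectation at most $C\Lambda b_1^2=Cb^2\Lambda^{-3}$. Thus, on $\mathcal S$ and outside an event of probability $O(\Lambda^{-1/2})$, we have $(1+\beta)^{-J}\|u_J\|\le b/4$.

*Step 3: the linearization expands.* By (i), $\mathbb E\|\Phi_kv\|^2\le(1+C\epsilon\beta)^J\le C$. Since $Av=v$, the increments of $\langle v,\Phi_kv\rangle$ have conditional mean $O(\epsilon\beta\|\Phi_kv\|)$ and second moment $O(\epsilon\beta\|\Phi_kv\|^2)$. Therefore $\ell=\Phi_J^Tv$ satisfies $\langle\ell,v\rangle\ge1/2$ with probability $1-O(\Lambda^{-3/2})$.

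On $\mathcal S$, outside the exceptional events,
$$
|\langle\ell,\xi'-\xi\rangle|\le(1+\beta)^{-J}(\|d_J\|+\|u_J\|)\le b_1^2+b/4<b|\langle\ell,v\rangle|.
$$
But $\xi'$ is independent of $(\ell,\xi)$. Condition (iii) therefore gives $\mathbb P(\mathcal S)\le49/50+O(\Lambda^{-1/2})$. The two sequences have the same law, so each exits with probability at least $1/150$. ∎

**Lemma 5.** *At any iteration, relabel the current state as $\Theta_0$ and let $\eta$ be the next learning rate. Write $\sigma=\sigma_r(\Theta_0)$, $N=N(\Theta_0)$, $\lambda=\|N\|_{\rm op}$ and $\nu=\nu(\Theta_0)$. Suppose*
$$
\lambda\ge3\sigma/2>0,\qquad\|g(\Theta_0)\|\le\epsilon\lambda,\qquad\eta pr\nu^2\le\epsilon^3\lambda\sigma.
$$
*There is a positive integer $J'\le C\Lambda/\eta$, determined by the current state and time, such that with probability at least $c$,*
$$
\sum_{j<J'}\|g(\Theta_j)\|^2\ge cJ'\lambda^2\Lambda^{-10}.
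$$

*Proof.* By (4), $\lambda\le C\nu$, so $\eta pr\nu\le C\epsilon^3\sigma$. By (5), the learning rate changes by a factor $1+O(\epsilon)$ over $C\Lambda/\eta$ steps.

Let $\Pi=\Pi_{\sigma/3}$. It equals $P_{\mathcal C}$ at operator distance less than $\sigma/3$ from $\Theta_0$. Lemma 1 gives $D\Pi(\Theta_0)=P_T$ and, by polarization,
$$
D^2\Pi(\Theta_0)[N,B]=U\Sigma^{-1}V^TB^TN+NB^TU\Sigma^{-1}V^T.
$$
Let $\mathcal AB=\mathbb E_n[\langle X,B\rangle X]$ and
$$\mathcal H=D^2\Pi(\Theta_0)[N,\cdot]-P_T\mathcal AP_T.$$
This operator is symmetric, has range in the tangent space, and has norm at most $C\lambda/\sigma$. Test it on $(\bar uv_r^T+u_r\bar v^T)/\sqrt2$, where $(\bar u,\bar v)$ is a top singular pair of $N$. Its largest eigenvalue satisfies $\mu\ge\lambda/\sigma-1.01\ge\lambda/(4\sigma)$.

We apply Lemma 4 with $A=\mathcal H/\mu$, $\beta=\eta\mu$ and $b=\eta\nu/(20\sigma)$. The hypotheses and $\eta\ge e^{-\Lambda}$ put $\beta$ and $b$ in the required ranges. For $Y=\Theta_0+\sigma x$, define
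$$
S_k(x)=\frac{\Pi(Y+a(Y)X)-\Pi(Y)}\sigma,\qquad a(Y)=\eta_{k+1}\omega_{k+1}z(\Pi(Y)).
$$

*Conditions (i) and (ii).* Fix a unit direction $B$. Let $\bar a$ be the sum of the absolute values of $a$ and its first two $x$-derivatives along $B$. Lemma 2, (4) and Assumption 1(a) give, on $\mathcal B$,
$$
\mathbb E_n\bar a^2\le C\eta^2\nu^2,\qquad\bar a\le C\eta\nu\sqrt{pr}.
$$
In particular, $\|aX\|_{\rm op}\le C\epsilon^3\sigma$. The maps $S_k$ therefore reproduce the algorithm until it leaves the ball. By Taylor's formula,
$$
S_k(x)=\frac1\sigma D\Pi(Y)[aX]+\frac{a^2}\sigma\int_0^1(1-t)D^2\Pi(Y+taX)[X,X]\,dt.
$$
By Lemma 2, the first term and its first two derivatives are $O(\bar a\sqrt{pr}/\sigma)$. The second term and its first two derivatives are $O(\bar a^2pr/\sigma^2)$. Now $\bar a\sqrt{pr}/\sigma\le C\epsilon^3$ and $\mathbb E_n\bar a^2pr/\sigma^2\le C\epsilon^3\beta$. This proves the almost sure and second moment bounds. It also makes the second term negligible in the means.

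The first term has mean $\sigma^{-1}D\Pi(Y)[m(Y)]$, where $m(Y)=\mathbb E_n[aX]$. The hypotheses, (4), (6) and Lemma 2 give
$$
\|m-\eta N\|_{\rm op}\le C\epsilon\eta\lambda,\qquad\|Dm[B]+\eta\mathcal AP_TB\|_{(r)}\le C\epsilon\eta,\qquad\|D^2m[B,B]\|_{(r)}\le C\eta/\sigma.
$$
The first $x$-derivative of this mean is thus
$$D^2\Pi(Y)[m,B]+D\Pi(Y)[Dm[B]]=\beta AB+O(\epsilon\beta).$$
Its second derivative is $O(\eta\lambda/\sigma+\eta)=O(\beta)$. This proves (i) and (ii).

*Condition (iii).* Take $\xi=P_TH_1/\sigma$. The moment bound follows from $\eta^2pr\nu^2/\sigma^2\le C\epsilon^3b$.

Let $B$ be a unit tangent matrix, and put $Z=\omega_1z(\Theta_0)\langle X,B\rangle/\nu$. By Assumption 1(b), both $z(\Theta_0)/\nu$ and $\langle X,B\rangle$ are nearly standard normal. A union bound shows that both exceed $1/2$ in absolute value with probability at least $0.2$. Their absolute values are at most $1/30$ and $3$, respectively, with probability at least $0.02$. Hence
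$$\mathbb P(|Z|\ge0.24)\ge0.2,\qquad \mathbb P(|Z|\le0.11)\ge0.02.$$
Every real number is at distance at least $1/20$ from one of these two sets. Since $v$ is tangent, $\|P_T\ell\|\ge|\langle\ell,v\rangle|$, and (iii) follows.

*Conclusion.* Put $J'=J+1\asymp\Lambda\sigma/(\eta\lambda)$. With probability at least $1/150$, the iterates move more than $\epsilon\sigma$ within $J'$ steps. Stop at that exit or at time $J'$. By (6) and Lemma 1, the displacement differs from $\sum_j\eta_{j+1}g(\Theta_j)$ by a term of expected norm at most
$$
C\Big(\sqrt{J'\eta^2pr\nu^2}+J'\eta\nu\sqrt{\eta p}+J'\eta^2pr\nu^2/\sigma\Big)\le C\epsilon\sigma/\Lambda.
$$
The three summands bound the martingale, the bias from the weights $\omega$, and the projection remainders. Hence $\eta\sum_{j<J'}\|g(\Theta_j)\|\ge\epsilon\sigma/2$ with probability at least $c$. Cauchy–Schwarz completes the proof. ∎

We now combine these estimates. Write $R(\Theta)=\|\Theta-\Theta_*\|$ and $\mathcal V(\Theta)=F(\Theta)-F(\Theta_*)$. If $R(\Theta)\ge50\Gamma$, then (4) gives

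$$
0.4R(\Theta)^2\le\mathcal V(\Theta)\le0.6R(\Theta)^2,\qquad\langle M(\Theta),\Theta_*-\Theta\rangle\ge0.95R(\Theta)^2.\tag{10}
$$

If $\Theta$ has rank $r$ and $N\ne0$ is normal at $\Theta$, then $\Theta$ is a nearest point of $\mathcal C$ to $\Theta\pm\sigma_r(\Theta)N/\|N\|_{\rm op}$. Expanding the squares gives

$$
|\langle N,\Theta'-\Theta\rangle|\le\frac{\|N\|_{\rm op}}{2\sigma_r(\Theta)}\|\Theta'-\Theta\|^2\qquad(\Theta'\in\mathcal C).\tag{11}
$$

**Lemma 6.** *Relabel the current time as zero, let $\eta$ be the next learning rate, and put $R=R(\Theta_0)$. Suppose $R\ge100\Gamma$ and $R^2>\eta pr\nu_*^2/\kappa^2$. Let $\delta=Rr^{-2}\Lambda^{-13}$, and let $\zeta$ be the first $j\ge1$ with $\|\Theta_j-\Theta_0\|>\delta$ or $t_j\ge\Lambda^2$. Then $\|\Theta_j-\Theta_0\|\le2\delta$ for $j\le\zeta$, and*
$$
\mathbb E\big[e^{\kappa t_\zeta}\mathcal V(\Theta_\zeta)\big]^\Lambda\le\mathcal V(\Theta_0)^\Lambda.
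$$

*Proof.* Put $\nu=\nu(\Theta_0)$ and $M_0=M(\Theta_0)$. We have $0.8R\le\nu\le\nu_*+2R$, so $\eta pr\nu^2\le C\kappa^2R^2$. By (6), each step has length at most $C\kappa^2R\le\delta$. This proves the first claim.

Throughout the block, $\|M\|_{(r)}\le CR$. The quantities $R(\Theta_j)$, $\nu(\Theta_j)$ and $\eta_j$ stay within a factor $1+O(1/\Lambda)$ of their initial values. Also, $t_\zeta\le2\Lambda^2$.

*Step 1: little time is spent near singular points.* Apply Lemma 3 with $\alpha=\eta\nu$ and $t=\eta_{j+1}$. By (6), $\|\mathbb E_nH_{j+1}-\eta_{j+1}M_0\|_{(r)}\le C\eta\delta$. Optional stopping gives
$$
\mathbb E\sum_{j<\zeta}\alpha^2p\,s_1(\Theta_j)\le C\sqrt r\,\delta\Lambda^2.\tag{12}
$$
Call $j<\zeta$ *regular* if
$$\sigma_r(\Theta_j)\ge\underline\sigma:=\frac{8\eta pr^{3/2}\nu^2}{\epsilon^3R}.$$
Since $h\le\underline\sigma$, each irregular step contributes at least $c\eta\epsilon^3Rr^{-3/2}$ to (12). Hence $\eta\,\mathbb E\#\{\text{irregular steps}\}\le C\Lambda$.

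*Step 2: little time is spent at regular points.* By Lemma 1 and (6),
$$
\mathbb E_j\langle M_0,\Theta_{j+1}-\Theta_j\rangle\ge\eta_{j+1}\big(\|g(\Theta_j)\|^2-CR\delta\big)-CR\alpha^2p\,s_1(\Theta_j).
$$
Sum over the block, using (12) and $\langle M_0,\Theta_\zeta-\Theta_0\rangle\le CR\delta$. This gives
$$
\eta\,\mathbb E\sum_{j<\zeta}\|g(\Theta_j)\|^2\le CR\sqrt r\,\delta\Lambda^2\le\frac{CR^2}{r\Lambda^{11}}.\tag{13}
$$

Cover the regular times by disjoint windows, starting each at the first regular time not yet covered. If $\|g\|>\epsilon R/(2\sqrt r)$ at that time, use a window of length one.

Otherwise, (10) gives $\langle N,\Theta_*-\Theta\rangle\ge0.85R(\Theta)^2$ at the current state $\Theta$. The matrix $\bar P(\Theta_*-\Theta)\bar Q$ has rank at most $r$, so $\lambda=\|N\|_{\rm op}\ge R/(2\sqrt r)$. By (11), $\lambda\ge1.7\sigma_r(\Theta)$. Regularity supplies the last hypothesis of Lemma 5, and we use its window of length $J'$.

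In either case, with conditional probability at least $c$, the average of $\|g\|^2$ over the window is at least $cR^2/(r\Lambda^{10})$. Each window's length is known when it starts. Only the last window can extend past $\zeta$, and its length is at most $C\Lambda/\eta$. Therefore
$$
\eta\,\mathbb E\sum_{j<\zeta}\|g(\Theta_j)\|^2\ge\frac{cR^2}{r\Lambda^{10}}\big(c\eta\,\mathbb E\#\{\text{regular steps}\}-C\Lambda\big).
$$
Together with (13) and Step 1, this gives $\mathbb Et_\zeta\le C\Lambda$. By Markov's inequality,
$$
\mathbb P(\|\Theta_\zeta-\Theta_0\|>\delta)\ge1/2.\tag{14}
$$

*Step 3: movement forces descent.* Put $\tau=\nu\sqrt{\eta p}$ and $Z_j=\Pi_\tau(\Theta_j)$. Then $\|Z_j-\Theta_j\|\le2\sqrt r\tau\le C\kappa R$. By (6), $\|H_{j+1}\|_{\rm op}<\tau$. The singular values discarded by $P_{\mathcal C}$ are thus also discarded by $\Pi_\tau$, so
$$Z_{j+1}=\Pi_\tau(\Theta_j+H_{j+1}).$$
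Let $D_j=D\Pi_\tau(\Theta_j)$. Lemma 2 gives $0\preceq D_j\preceq CI$ and
$$
Z_{j+1}-Z_j=\eta_{j+1}D_jM(Z_j)+\mathsf n_j+\mathsf b_j,\qquad\mathsf n_j=D_j(H_{j+1}-\mathbb E_nH_{j+1}).
$$
All terms have rank $O(r)$. The $\mathsf n_j$ are martingale differences, and (6) gives
$$\mathbb E_j\|\mathsf n_j\|^2\le C\eta r\tau^2,\qquad \mathbb E_j\|\mathsf b_j\|\le C\eta\sqrt r\tau,\qquad \mathbb E_j\|Z_{j+1}-Z_j\|^2\le C\eta r\tau^2.$$

Let $\mathcal D=\sum_{j<\zeta}\eta_{j+1}\langle M(Z_j),D_jM(Z_j)\rangle\ge0$. We use $\|D_jM\|^2\le C\langle M,D_jM\rangle$ and
$$F(Z_{j+1})-F(Z_j)\le-\langle M(Z_j),Z_{j+1}-Z_j\rangle+\|Z_{j+1}-Z_j\|^2.$$
Summing over the block yields a random variable $\mathcal E\ge0$ with
$$
\|\Theta_\zeta-\Theta_0\|\le C\Lambda\sqrt{\mathcal D}+\mathcal E,\qquad\mathcal V(\Theta_\zeta)-\mathcal V(\Theta_0)\le-\mathcal D+R\mathcal E,\qquad\mathbb E\mathcal E\le C\Lambda^2\kappa R.
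$$
By (14), with probability at least $1/4$ we have $\mathcal D\ge c\delta^2/\Lambda^2=c\Lambda^3\kappa R^2$.

Put $x=\mathcal V(\Theta_\zeta)/\mathcal V(\Theta_0)-1$. Its positive and negative parts satisfy $\mathbb Ex_+\le C\Lambda^2\kappa$ and $\mathbb Ex_-\ge c\Lambda^3\kappa$. Also, $|x|\le C\delta/R\le1/\Lambda$. Consequently,
$$
\mathbb E(1+x)^\Lambda\le1+2\Lambda\mathbb Ex_+-\tfrac12\Lambda\mathbb Ex_-\le1-c\Lambda^4\kappa\le e^{-2\Lambda^3\kappa}.
$$
The lemma follows because $t_\zeta\le2\Lambda^2$. ∎

**Proof of Theorem 1.** Define
$$B_k=10^4\Gamma^2+\eta_{k+1}pr\nu_*^2/\kappa^2,\qquad \mathcal W_k=e^{\kappa t_k}\max\{\mathcal V(\Theta_k),0\}.$$
By (5), $e^{\kappa t_k}B_k$ is nondecreasing.

Divide the run into consecutive pieces. If a piece starts at a time $k<K$ with $R(\Theta_k)^2>B_k$, use the block of Lemma 6. Across this piece, $\mathcal W^\Lambda$ does not increase in conditional expectation. Otherwise, use a single step. Then (6) gives $R(\Theta_{k+1})^2\le CB_k$, and hence $\mathcal W_{k+1}\le Ce^{\kappa t_K}B_K$.

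Let $K'$ be the first endpoint at or after $K$. There are at most $K$ pieces, so
$$
\mathbb E\mathcal W_{K'}^\Lambda\le\mathcal W_0^\Lambda+K\big(Ce^{\kappa t_K}B_K\big)^\Lambda.
$$
If the last piece is a block, then $R(\Theta_K)^2\le C\mathcal V(\Theta_{K'})$. If it is a single step, then $R(\Theta_K)^2\le CB_K$. In both cases,
$$R(\Theta_K)^2\le C(e^{-\kappa t_K}\mathcal W_{K'}+B_K).$$
Take $L^\Lambda$ norms and use $\mathcal W_0\le C(R(\Theta_0)^2+\Gamma^2)$. ∎

### A.4 Proof of Theorem 2

The minimizer $\Theta_*$ has rank $r$, so $M(\Theta_*)$ is normal at $\Theta_*$. Put $\sigma_*=\sigma_r(\Theta_*)$. By (11),
$$|\langle M(\Theta_*),\Theta-\Theta_*\rangle|\le R(\Theta)^2/2000.$$
Thus (10) holds on all of $\mathcal C$, which proves the first claim.

Suppose $R=R(\Theta)\le\sigma_*/10$. Then $\|M(\Theta)\|_{(r)}\le\sigma_r(\Theta)/8$, so (10) and (11) give $\|g(\Theta)\|\ge R/2$. The singular projectors of $\Theta$ and $\Theta_*$ differ by at most $CR/\sigma_*$ in Frobenius norm. Hence $\|P_TM(\Theta_*)\|\le CR$, and so $\|g(\Theta)\|\le CR$.

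By Lemma 1, a step $H$ from $\Theta$ to $\Theta'$ satisfies
$$\mathcal V(\Theta')-\mathcal V(\Theta)=-\langle g,H\rangle+O(r\|H\|_{\rm op}^2).$$
Using (6), Young's inequality and $\nu^2=\nu_*^2+2\mathcal V$, we obtain

$$
\mathbb E_n\mathcal V(\Theta')\le(1-c\eta)\mathcal V(\Theta)+C\eta^2pr\nu_*^2.\tag{15}
$$

Suppose also that $R^2>\eta pr\nu_*^2/\kappa^2$, and put $x=\mathcal V(\Theta')/\mathcal V(\Theta)-1$. Then $\mathbb E_nx\le-c\eta$, $\ |x|\le C\sqrt r\|H\|_{\rm op}/R\le1/\Lambda$ and $\mathbb E_nx^2\le C\kappa^2\eta$. Therefore
$$
\mathbb E_n(1+x)^\Lambda\le1+\Lambda\mathbb E_nx+\Lambda^2\mathbb E_nx^2\le e^{-\Lambda\kappa\eta}.
$$

Now repeat the proof of Theorem 1 with $B_k=\eta_{k+1}pr\nu_*^2/\kappa^2$ and $\mathcal W_0\le CR(\Theta_0)^2$. When $R(\Theta_k)^2>B_k$ and $R(\Theta_k)\le\sigma_*/10$, use the single step just analyzed in place of a block. When $R(\Theta_k)^2>B_k$ and $R(\Theta_k)>\sigma_*/10\ge100\Gamma$, use Lemma 6. ∎

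### A.5 Proof of Theorem 3

In this proof, $O(\cdot)$ may depend on the data, the schedule, $\Theta_0$ and $\Theta_*$. Proposition 2 gives $R(\Theta_k)^2=O(k)$ on every sample path.

For large $k$, the run from time $\lfloor k/2\rfloor$ to time $k$ satisfies Assumption 2 with $\Lambda=10\log k$. Indeed, its learning rates are $O(k^{-\gamma})$ and its penalty increments are $O(k^{\gamma-1})$. Its elapsed time has order $k^{1-\gamma}$, so the first term of (3) decays faster than any power of $k$. Theorem 1, applied conditionally at time $\lfloor k/2\rfloor$, proves (a).

For (b), Theorem 2 gives in the same way
$$\big(\mathbb ER(\Theta_k)^{2\Lambda}\big)^{1/\Lambda}=O(k^{-\gamma}\log^{62}k).$$
By Markov's inequality, $\mathbb P(R(\Theta_k)>\varepsilon)=O(k^{-10})$ for each $\varepsilon>0$. The Borel–Cantelli lemma gives almost sure convergence.

Apply (15) when $R(\Theta_{k-1})\le\sigma_*/10$, and the pathwise bound otherwise. For large $k$,
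$$
\mathbb E\mathcal V(\Theta_k)\le(1-c\eta_k)\mathbb E\mathcal V(\Theta_{k-1})+C\eta_k^2pr\nu_*^2+O(k^{-9}).
$$
Since $\eta_{k-1}/\eta_k=1+o(\eta_k)$, the sequence $a_k=\mathbb E\mathcal V(\Theta_k)/\eta_k$ eventually satisfies
$$a_k\le(1-c\eta_k/2)a_{k-1}+\eta_k\big(Cpr\nu_*^2+o(1)\big).$$
As $\sum_k\eta_k=\infty$, it follows that $\limsup_ka_k\le Cpr\nu_*^2$. Finally, $\mathcal V\asymp R^2$ and $k^\gamma\eta_k\to1/\rho_1$. ∎
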